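\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Parameter-robust V-cycle convergence of undamped Vanka-based Braess-Sarazin relaxation for the Stokes-Darcy Brinkman problems on a square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the multigrid V-cycle with Vanka-based Braess-Sarazin relaxation for the marker and cell discretization of the Stokes-Darcy Brinkman equations on the unit square. Suppose first that the Schur complement system in the relaxation is solved exactly. With damping parameter one and free-slip walls, the V$(\nu,\nu)$-cycle has convergence factor at most $1/(2\nu+1)$ for every meshsize, number of levels and physical parameter. With no-slip walls, it converges uniformly in these quantities if $\nu$ exceeds an absolute constant, and for every $\nu\ge1$ if the coarse operators and the smoother inherit the wall term of the finest grid. Every other damping parameter in $(0,4/3)$, and also the one that optimizes the smoothing factor, makes the cycle diverge on sufficiently deep hierarchies. Finally, for free-slip walls we replace the exact solve by a fixed, sufficiently large number of Jacobi-type steps with weights of both signs. This gives a uniformly convergent V$(1,1)$-cycle whose relaxation uses only local stencils.
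\end{abstract}

\section{Introduction}

The Stokes-Darcy Brinkman model covers the range between viscous flow and flow in a porous medium, and a good solver for it should be equally fast over the whole range. We consider the multigrid solution of
\begin{equation}\label{eq:pde}
-\epsilon^2\Delta\boldsymbol u+\boldsymbol u+\nabla p=\boldsymbol f,\qquad \nabla\cdot\boldsymbol u=g\qquad\text{in }(0,1)^2,
\end{equation}
with $\epsilon>0$ and no-slip or free-slip walls, discretized by the marker and cell (MAC) scheme.

For this problem, He \cite{He} combined Braess-Sarazin relaxation \cite{BS} with the additive Vanka stencil of \cite{GH}. The resulting scheme is called V-BSR. Local Fourier analysis (LFA) gives a smoothing factor of at most $1/3$ for the damping parameter $\omega=1$, and at most $7/25$ for
\begin{equation}\label{eq:opt}
\omega_{\rm opt}(r)=\frac{2r^2+20r+48}{2r^2+21r+50},\qquad r=\frac{h^2}{\epsilon^2}.
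\end{equation}
In the experiments of \cite{He}, both choices give V$(1,1)$-cycles that are insensitive to $h$ and $\epsilon$. Similar behavior is reported for elasticity \cite{HL}. However, neither a smoothing factor nor a two-grid factor implies that a V-cycle converges.

Convergence proofs are available for related methods. W-cycles with sufficiently many smoothing steps have been analyzed for finite element discretizations of the Stokes equations \cite{BS,Zu} and, uniformly in $\epsilon$, of \eqref{eq:pde} \cite{Ol,Ta}. V-cycles and variable V-cycles with constraint-preserving Schwarz smoothers are treated in \cite{Ch,KM}. These theories do not cover the method of \cite{He}. Its coarse operators are rediscretized, and its interpolation is piecewise constant in the tangential direction. It is therefore on the borderline of the usual order rule for grid transfers \cite{Hem}, and interpolation can double the energy of a smooth velocity. The same difficulty arises for cell-centered differences, where the standard remedies are a W-cycle or variable V-cycle \cite{BEPS}, or a different interpolation \cite{Kw}.

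Our interest is in whether the V-cycle with V-BSR is in fact parameter-robust. We show that the answer is decided by a property that the smoothing factor does not see: for every $r$, undamped Vanka relaxation removes the frequencies $(\pi,0)$ and $(0,\pi)$ exactly. These are the frequencies at which interpolation creates the excess energy. The relaxation thus raises the order of the interpolation, as the prolongation smoother does in smoothed aggregation \cite{VMB}. With exact Schur complement solves, we prove the following for the V$(\nu,\nu)$-cycle.
\begin{itemize}
\item For $\omega=1$ and free-slip walls, the convergence factor is at most $1/(2\nu+1)$ (Theorem \ref{thm:F}).
\item For $\omega=1$ and no-slip walls, convergence is uniform if $\nu$ exceeds an absolute constant (Theorem \ref{thm:N}). With a modified treatment of the walls, $\nu=1$ is enough (Theorem \ref{thm:I}).
\item For any other $\omega\in(0,4/3)$, and for $\omega_{\rm opt}$, the spectral radius grows exponentially with the number of levels, for every fixed $\nu$ and $\epsilon$ (Theorem \ref{thm:div}).
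\end{itemize}
For free-slip walls we also remove the exact solve. A fixed, sufficiently large number of suitably weighted Jacobi-type steps gives a robust V$(1,1)$-cycle (Theorem \ref{thm:loc}).

Section \ref{sec:disc} describes the method and reduces the analysis to two-level inequalities. Section \ref{sec:lfa} proves them for free-slip walls, where LFA is exact. Section \ref{sec:noslip} treats no-slip walls, Section \ref{sec:damp} damped relaxation, and Section \ref{sec:inexact} inexact solves. Conclusions are given in Section \ref{sec:con}.

\section{Discretization and relaxation}\label{sec:disc}

Level $j=0,\dots,J$ has $n_j=2^jn_0$ cells in each direction, where $n_0\ge2$. Put $h_j=1/n_j$ and $r_j=h_j^2/\epsilon^2$. We usually drop $j$ and mark level $j-1$ by the subscript $c$. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|u\|_T^2=(Tu,u)$. The norm $\|\cdot\|_A$ is always taken on the level of its argument. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise.

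Multiply the momentum equation by $h^2/\epsilon^2$, the continuity equation by $h$, and the pressure by $h/\epsilon^2$. The MAC matrix and the Braess-Sarazin smoother are then
\[
\mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
\mathcal M=\begin{pmatrix}C&B^T\\B&0\end{pmatrix},
\]
where $B^T$ is the undivided gradient and pressures have mean zero. Let $L$ be the undivided five-point stencil of $-\Delta$. The Vanka stencil of \cite{He} for $rI+L$ is
\[
M=\frac1{2(r+2)(r+4)(r+6)}\begin{bmatrix}1&r+4&1\\r+4&2(r^2+8r+14)&r+4\\1&r+4&1\end{bmatrix}.
\]
Normal velocities vanish on the walls. We consider three hierarchies.
\begin{itemize}
\item[(F)] \emph{Free slip.} $A=rI+L$ and $C=M^{-1}$. In both stencils, a tangential ghost value equals the adjacent interior value. We denote these matrices by $A^F$ and $C^F$.
\item[(N)] \emph{No slip.} The same, except that the ghost value is minus the adjacent interior value.
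\item[(I)] \emph{No slip with inherited wall term.} $A_j=A_j^F+\gamma_jW$ and $C_j=C_j^F+\gamma_jW$, where $\gamma_j=2h_j/h_J$ and the diagonal projection $W$ selects the tangential velocities next to a wall.
\end{itemize}
Hierarchies (N) and (I) solve the same system on the finest grid. In (I), the Woodbury formula reduces $C^{-1}$ to products with $M$ and tridiagonal solves along the walls. In all three cases $A\le\frac43C$, by \eqref{eq:srange} below. We put $N=C-A$.

One step of V-BSR is $\boldsymbol x\leftarrow\boldsymbol x+\omega\mathcal M^{-1}(\boldsymbol b-\mathcal K\boldsymbol x)$. For a residual $(f,g)$, applying $\mathcal M^{-1}$ means solving
\begin{equation}\label{eq:schur}
BC^{-1}B^T\delta p=BC^{-1}f-g,\qquad \delta u=C^{-1}(f-B^T\delta p).
\end{equation}
Until Section \ref{sec:inexact}, this is done exactly.

The grid transfers are those of \cite{He}. The six-point velocity interpolation $P$ is linear in the normal direction and constant in the tangential direction. In our scaling, the pressure interpolation $P_p$ is one half of the piecewise constant one, and the restrictions are $P^T$ and $P_p^T$. We have $BP=P_pB_c$. The V$(\nu,\nu)$-cycle solves exactly on level $0$. We denote its error operator by $\mathcal E_J$ and the spectral radius of $\mathcal E_J$ by $\rho_J$.

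Let $Z=\ker B$. Its elements are the discrete curls of nodal stream functions that vanish on the boundary, and on $Z_c$ the operator $P$ is bilinear interpolation of the stream function. Define $S:Z\to Z$ by
\[
(C(e-Se),w)=\omega(Ae,w)\qquad\text{for all }w\in Z.
\]
Let $*$ denote adjoints in the energy inner products of the spaces $Z_j$. Operator inequalities on $Z_j$ refer to the same inner products. Then $S=S^*$.

If the velocity error lies in $Z$, it stays there during the cycle, and all coarse continuity equations are homogeneous. Gradients restrict to gradients and do not change the velocity in \eqref{eq:schur}. The velocity error is therefore propagated, independently of the pressure, by
\begin{equation}\label{eq:E}
E_0=0,\qquad E_j=S^\nu\bigl(I-P(I-E_{j-1})P^*\bigr)S^\nu .
\end{equation}
It follows that $\rho_J\ge\|E_J\|_A$. For $\omega=1$, a relaxation step puts any velocity error into $Z$ and annihilates pure pressure errors, so $\rho_J=\|E_J\|_A$.

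Expanding \eqref{eq:E} gives
\begin{equation}\label{eq:sum}
I-E_J=\sum_{j=0}^JF_jD_jF_j^*,\qquad F_j=(S_J^\nu P)\cdots(S_{j+1}^\nu P),
\end{equation}
where $D_0=I$ and $D_j=I-S_j^{2\nu}$ for $j\ge1$. If $0<\omega<4/3$, the spectrum of $S$ lies in $(-7/9,1)$. Hence $D_j\ge\frac29(I-S_j)$, and
\begin{equation}\label{eq:D}
\|D_j^{-1/2}y\|_A^2\le\frac9{2\omega}\|y\|_C^2\qquad(y\in Z_j,\ j\ge1).
\end{equation}

For the rest of this section let $\omega=1$. Given $e\in Z$, put
\[
z=Se,\qquad u=e-z,\qquad v=P^*z,\qquad \Phi=\|v\|_A^2-\|z\|_A^2 .
\]
For all $w\in Z$ and $w_c\in Z_c$,
\begin{equation}\label{eq:zv}
(Az,w)=(Nu,w),\qquad (A_cv,w_c)=(Nu,Pw_c),\qquad \|e\|_A^2-\|z\|_A^2=\|u\|_{C+N}^2 .
\end{equation}
Expanding $\|z-w\|_A^2\ge0$ and $\|v-w_c\|_A^2\ge0$ gives
\begin{align}
\Phi&\le2(Nu,Pv-w)+\|w\|_A^2-\|v\|_A^2,\label{eq:a}\\
-\Phi&\le2(Nu,z-Pw_c)+\|w_c\|_A^2-\|z\|_A^2.\label{eq:b}
\end{align}
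In both inequalities the interpolation error appears only after multiplication by $N$. The next lemma is the induction of \cite{BH,BPX}, with one relaxation step moved into the approximation property.

\begin{lemma}\label{lem:ind}
If $\Phi\le\kappa\|u\|_{C+N}^2$ for all $e$ on all levels and $\nu>\kappa$, then $E_J\ge-\frac{\kappa}{\nu-\kappa}I$. If $-\Phi\le\kappa\|u\|^2_{C+N}$ for all $e$ on all levels, then $E_J\le\frac\kappa{\nu+\kappa}I$.
\end{lemma}
\begin{proof}
Let $T=S^\nu(I-PP^*)S^\nu$. Apply the hypotheses to $S^{\nu-1}e$ and use $\nu S^{2\nu-2}(I-S^2)\le I-S^{2\nu}$. They become $T\ge-\frac\kappa\nu(I-S^{2\nu})$ and $T\le\frac\kappa\nu(I-S^{2\nu})$, respectively. If $E_{j-1}\ge-dI$ and $(1+d)\kappa/\nu=d$, then $E_j\ge(1+d)T-dS^{2\nu}\ge-dI$. If $E_{j-1}\le dI$ and $(1-d)\kappa/\nu=d$, then $E_j\le(1-d)T+dS^{2\nu}\le dI$.
\end{proof}

\section{Local Fourier analysis}\label{sec:lfa}

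In (F) and (N), products of sines and cosines diagonalize $A$ and $M$. For wave numbers $k_1,k_2$ and frequencies $\theta_i=k_i\pi h$, write
\[
x=\sin^2\frac{\theta_1}2,\quad y=\sin^2\frac{\theta_2}2,\quad\sigma=x+y,\quad\varphi=(1-x)(1-y),\quad\delta=|1-\sigma|+xy .
\]
The symbol of $A$ is $r+4\sigma$, and that of $M$ is
\[
m=\frac{\varphi}{r+2}+\frac{\sigma-2xy}{r+4}+\frac{xy}{r+6}\in\Bigl[\frac1{r+6},\frac1{r+2}\Bigr].
\]
Put $\lambda=m(r+4\sigma)$ and $s=1-\lambda$. Multiplying out gives $s=s'-s''$, where
\begin{equation}\label{eq:s}
s'=(1-\sigma)\frac{2r+8(1-\sigma)}{r^2+6r+8},\qquad s''=\frac{8xy(r+4\sigma)}{(r+2)(r+4)(r+6)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:sbounds}
|s'|\le|1-\sigma|\max\{|1-\sigma|,\tfrac13\},\qquad 0\le s''\le\tfrac43xy .
\end{equation}
By \cite[Theorems 3.1 and 3.2]{He}, $\frac34\le\lambda\le\frac43$ whenever $\max\{x,y\}\ge\frac12$. For $\sigma\le1$ we have $s\ge-s''\ge-\frac13$. Thus
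\begin{equation}\label{eq:srange}
-\tfrac13\le s<1\quad\text{always},\qquad |s|\le\tfrac13\quad\text{if }\max\{x,y\}\ge\tfrac12 .
\end{equation}

A mode is \emph{low} if $x,y<\frac12$. Its harmonics $\alpha=0,1,2,3$ are $(x,y)$, $(1-x,y)$, $(x,1-y)$ and $(1-x,1-y)$. The symbol of $N$ is $s/m$, and \eqref{eq:s} gives, uniformly in $r$,
\begin{equation}\label{eq:null}
|s|+|s/m|\lesssim\delta,\qquad \delta_1,\delta_2\le2\sigma_0 .
\end{equation}
This is the quantitative form of the removal of $(\pi,0)$ and $(0,\pi)$.

Put $X=x(1-x)$, $Y=y(1-y)$ and $\tau=X+Y$. These are common to the four harmonics. We have $\sigma_c=4\tau$, $r_c=4r$, $\tau\le\sigma_0\le\sigma_\alpha$ and $\tau/\sigma_0\ge\max\{\frac12,1-\sigma_0\}$.

In (F), the curls of the stream functions $\sin(k_1\pi\xi_1)\sin(k_2\pi\xi_2)$ form an orthogonal basis of $Z$, on which $S$ has the symbol $1-\omega\lambda$. Bilinear interpolation has the symbol $\varphi$. In energy-normalized bases, $P$ therefore maps a coarse mode to its four harmonics with coefficients $w_\alpha$, where
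\begin{equation}\label{eq:w}
w_\alpha^2=\varphi_\alpha^2\,\frac{\sigma_\alpha(r+4\sigma_\alpha)}{\tau(r+4\tau)},\qquad
\varphi_\alpha\le|w_\alpha|\le\frac{\varphi_\alpha\sigma_\alpha}{\tau}.
\end{equation}
Modes with $x=\frac12$ or $y=\frac12$ are orthogonal to the range of $P$.

We compare $P$ with the smoother interpolation $\widetilde P$ that consists of $P$ followed by the operator with symbol $\varphi$. On stream functions this is cubic B-spline subdivision, so $\widetilde PZ_c\subset Z$. It is used only in the analysis.

\begin{lemma}\label{lem:key}
In \textup{(F)}, for every $r$ and every $v\in Z_c$,
\begin{equation}\label{eq:key}
\|\widetilde Pv\|_A^2+4\|N(P-\widetilde P)v\|_{(C+N)^{-1}}^2\le\|v\|_A^2 .
\end{equation}
\end{lemma}
\begin{proof}
The symbol of $N(C+N)^{-1}N$ is $(r+4\sigma)s^2/(1-s^2)$. It suffices to prove
\begin{equation}\label{eq:two}
\varphi^2+\frac{4(1-\varphi)^2s^2}{1-s^2}\le\varphi+3xy
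\qquad\text{and}\qquad\sum_\alpha w_\alpha^2(\varphi_\alpha+3x_\alpha y_\alpha)\le1 .
\end{equation}

Suppose that $s>0$ and $\sigma\le1$. Since $1-\sigma\le\varphi$, \eqref{eq:sbounds} gives $s\le\varphi\max\{\varphi,\frac13\}$. As $\varphi^3(4-3\varphi)\le1$, we get $s^2\le\varphi/(4-3\varphi)$. This is equivalent to $4(1-\varphi)s^2\le\varphi(1-s^2)$, which implies the first inequality.

In the remaining cases $|s|\le\frac13$, and we claim that $|s|\le2xy$. If $\sigma\le1$ and $s\le0$, then $|s|\le s''$. If $\sigma>1$, then $\sigma-1\le xy$, so $-\frac13xy\le s'\le xy$. This proves the claim. Hence $4s^2/(1-s^2)\le\frac32|s|\le3xy$, and the first inequality follows again.

For the second inequality we sum over the harmonics one variable at a time. Summing $(1-x)^3x^i$ over $x$ and $1-x$ gives $1-3X$, $X(1-2X)$ and $X^2$ for $i=0,1,2$. Summing $(1-x)^2x^{i+1}$ gives $X$, $2X^2$ and $X^2$. Therefore
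\begin{align*}
\sum_\alpha\varphi_\alpha^2\sigma_\alpha(\varphi_\alpha+3x_\alpha y_\alpha)&=\tau-2X^2-2Y^2-6XY(1-2\tau)\le\tau,\\
\sum_\alpha\varphi_\alpha^2\sigma_\alpha^2(\varphi_\alpha+3x_\alpha y_\alpha)&=\tau^2-4XY(\tau-8XY)\le\tau^2,
\end{align*}
because $X,Y\le\frac14$. Add $r$ times the first line to four times the second, and use \eqref{eq:w}.
\end{proof}

\begin{theorem}\label{thm:F}
In \textup{(F)}, with $\omega=1$ and exact Schur complement solves,
\[
-\frac1{4\nu-1}I\le E_J\le\frac1{2\nu+1}I
\]
for all $\nu\ge1$, $\epsilon$, $n_0$ and $J$. In particular, $\rho_J\le1/(2\nu+1)$.
\end{theorem}
\begin{proof}
Take $w=\widetilde Pv$ in \eqref{eq:a}, and let $d=\|N(P-\widetilde P)v\|_{(C+N)^{-1}}$. Lemma \ref{lem:key} gives
\[
\Phi\le2d\|u\|_{C+N}-4d^2\le\tfrac14\|u\|_{C+N}^2 .
\]
The lower bound follows from Lemma \ref{lem:ind}.

For the upper bound we need $S(I-PP^*)S\le\frac12(I-S^2)$. On modes with $x=\frac12$ or $y=\frac12$, this follows from \eqref{eq:srange}. On a group of harmonics, it states that
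\begin{equation}\label{eq:quad}
\sum_\alpha(1-3s_\alpha^2)e_\alpha^2+2\Bigl(\sum_\alpha s_\alpha w_\alpha e_\alpha\Bigr)^2\ge0\qquad\text{for all }(e_\alpha).
\end{equation}
Since $1-3s_\alpha^2\ge\frac23$ for $\alpha\ne0$, we may assume that $s_0^2>\frac13$. Writing $\sigma=\sigma_0$, we then have $0<s_0\le(1-\sigma)^2$ and $\sigma<\frac14$ by \eqref{eq:sbounds} and \eqref{eq:srange}. In particular $\tau\ge\frac34\sigma$. From \eqref{eq:sbounds} and \eqref{eq:w},
\[
|s_1w_1|\le\frac{\sigma+4y}3\cdot\frac{4x}{3\sigma}\le\frac{8\sigma}9,\qquad
|s_2w_2|\le\frac{8\sigma}9,\qquad
|s_3w_3|\le\frac13\cdot\frac{8xy}{3\sigma}\le\frac{2\sigma}9 .
\]
Thus $\sum_{\alpha\neq0}s_\alpha^2w_\alpha^2\le2\sigma^2$.

Let $G$ be the left side of \eqref{eq:quad} without the term $(1-3s_0^2)e_0^2$. Write $s_0w_0e_0$ as the full sum $\sum_\alpha s_\alpha w_\alpha e_\alpha$ minus its other three terms. The Cauchy-Schwarz inequality gives $s_0^2w_0^2e_0^2\le\frac12(1+6\sigma^2)G$. Moreover, $s_0^{-2}\ge1+4\sigma+10\sigma^2$, so
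\[
\tfrac12(3-s_0^{-2})(1+6\sigma^2)\le(1-2\sigma-5\sigma^2)(1+6\sigma^2)\le(1-\sigma)^2\le w_0^2 .
\]
Hence $(3s_0^2-1)e_0^2\le G$, which is \eqref{eq:quad}. Apply Lemma \ref{lem:ind} with $\kappa=\frac12$.
\end{proof}

\section{No-slip walls}\label{sec:noslip}

With no-slip walls, $A$ does not preserve $Z$, and Fourier modes no longer diagonalize $S$. Inequalities \eqref{eq:a} and \eqref{eq:b} remain useful because they contain neither the pressure nor a projection onto $Z$.

\subsection{Rediscretization on all levels}

We first transfer the regularity of the Stokes problem to the grid, using a finite volume comparison of the type in \cite{Ni}.

\begin{lemma}\label{lem:reg}
In \textup{(N)}, if $z\in Z$ and $(Az,w)=(f,w)$ for all $w\in Z$, then $\|Az\|\lesssim\|f\|$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the Euclidean projection onto $Z$. Since $(rI+\Pi L)z=\Pi f$ and $\Pi L$ is symmetric positive definite on $Z$, both $r\|z\|$ and $\|\Pi Lz\|$ are at most $\|f\|$. It remains to show that $\|Lz\|\lesssim\|g\|$, where $g=\Pi Lz$.

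Extend $h^{-2}g$ as a constant to the control volume of each velocity unknown, and by zero elsewhere. Let $(\phi,p)$ solve the continuous no-slip Stokes problem with this force. On a convex polygon, $\|\phi\|_{H^2}+|p|_{H^1}$ is bounded by a constant times the $L^2$ norm of the force \cite{KO}. Hence $h(|\phi|_{H^2}+|p|_{H^1})\lesssim\|g\|$. Let $\bar z\in Z$ consist of the means of the normal components of $\phi$ over the cell edges.

On each side of a control volume, compare the mean normal derivative of $\phi_i$ with the corresponding difference quotient of $\bar z_i$. At a wall, this quotient is taken over the distance $h/2$, against the mean of $\phi_i$ on that side, which is zero. The two quantities agree for affine functions. By the trace theorem and the Bramble-Hilbert lemma, they differ by at most a constant times the local $H^2$ seminorm of $\phi$. Summation by parts gives, for every grid velocity $w$ with piecewise constant extension $\bar w$,
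\[
\Bigl|(L\bar z,w)+\int\Delta\phi\cdot\bar w\Bigr|\lesssim h|\phi|_{H^2}\|w\|_L .
\]
In particular $\|L\bar z\|\lesssim\|g\|$.

Similarly, $\int\nabla p\cdot\bar w$ is a sum of integrals of $p$ over cell midlines, multiplied by differences of $w$. Replacing $p$ by its cell means changes the sum by $O(h|p|_{H^1}\|w\|_L)$, and makes it zero if $w\in Z$. Thus $|(L(z-\bar z),w)|\lesssim\|g\|\|w\|_L$ for $w\in Z$. Taking $w=z-\bar z$ gives $\|L(z-\bar z)\|\lesssim\|z-\bar z\|_L\lesssim\|g\|$.
\end{proof}

\begin{theorem}\label{thm:N}
There is an absolute constant $\kappa$ such that in \textup{(N)}, with $\omega=1$, exact Schur complement solves and $\nu>2\kappa$,
\[
\rho_J\le\frac{\kappa}{\nu-\kappa}<1\qquad\text{for all }\epsilon,\ n_0\text{ and }J .
\]
\end{theorem}
\begin{proof}
Let $Q_0$ average the two fine velocities on each coarse edge. On $Z$ this is injection of the stream function, so $Q_0Z\subset Z_c$. We claim that every fine velocity $w$ satisfies
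\begin{equation}\label{eq:cons}
\|N(I-PQ_0)w\|\lesssim\|Aw\|,\qquad\bigl|\|Q_0w\|_A^2-\|w\|_A^2\bigr|\lesssim\|Aw\|^2 .
\end{equation}
By symmetry it suffices to consider the first component. Expand it in products of sines, and split it into its low part $w'$ and the remainder $w''$. Then $(1+r)\|w''\|\le\|Aw\|$.

The operator $Q_0$ maps a low mode to $\sqrt{1-y}$ times the coarse mode with the same wave numbers. Then $P$ produces the harmonics with factors $\pm(1-x_\alpha)\sqrt{1-y_\alpha}$. Thus $I-PQ_0$ has coefficients $O(\sigma_0)$ on the harmonics $0$, $1$ and $3$. On harmonic $2$, the symbol of $N$ is $O(\sigma_0)$ by \eqref{eq:null}. Since $N$, $P$ and $Q_0$ are bounded, the first estimate follows.

For a low mode of unit Euclidean norm, the two energies differ by
\[
(r+4\tau)(1-y)-(r+4\sigma)=O(\sigma(r+\sigma)).
\]
The terms containing $w''$ are $O(\|Aw'\|\|w''\|+(1+r)\|w''\|^2)$. This proves \eqref{eq:cons}.

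Next, every $v\in Z_c$ equals $Q_0w$ for some $w\in Z$ with $\|Aw\|\lesssim\|A_cv\|$. To see this, reflect the stream function of $v$ evenly across the walls, and interpolate it in both directions by the four-point rule $\frac1{16}(-1,9,9,-1)$ of \cite{Du}. The result is even, vanishes on the walls and keeps the coarse values. Let $w$ be its curl. The mask of the rule has a fourth-order zero at $\pi$. Hence the first and third differences of the result are bounded in $\ell^2$ by those of the data.

The first differences give $\|w\|\lesssim\|v\|$. For the third differences, write $L=L_1+L_2$ with commuting one-dimensional parts. The identity
\[
\|Lw\|^2=\|L_1w\|^2+2(L_1L_2w,w)+\|L_2w\|^2
\]
shows that $h\|Lw\|$ is equivalent to the $\ell^2$ norm, over one period, of all third differences of the evenly reflected stream function. The same holds for $v$, so $\|Lw\|\lesssim\|L_cv\|$. Together these give $\|Aw\|\lesssim\|A_cv\|$.

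Now let $z,u,v$ be as in \eqref{eq:zv}. Lemma \ref{lem:reg} gives $\|Az\|+\|A_cv\|\lesssim\|u\|$. Use the field $w$ just constructed in \eqref{eq:a}, and $w_c=Q_0z$ in \eqref{eq:b}. By \eqref{eq:cons}, $|\Phi|\lesssim\|u\|^2$. Since $C+N\ge\frac23C\ge I$, Lemma \ref{lem:ind} completes the proof.
\end{proof}

\subsection{One smoothing step with an inherited wall term}

\begin{theorem}\label{thm:I}
In \textup{(I)}, with $\omega=1$ and exact Schur complement solves, there is for each $\nu\ge1$ a number $d_\nu<1$ such that $\rho_J\le d_\nu$ for all $\epsilon$, $n_0$ and $J$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\nu$. The matrix $N$ is the same as in (F), and $C+N$ is larger. The row of $\widetilde Pv$ next to a wall is obtained from the corresponding row of $v$ by linear interpolation and averaging along the wall. Hence $\|W\widetilde Pv\|^2\le2\|Wv\|^2$. As $\gamma_c=2\gamma$, inequality \eqref{eq:key} remains true. The proof of Theorem \ref{thm:F} then gives $E_J\ge-\frac13I$.

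For the upper bound we use a stable decomposition, as in subspace correction theory \cite{Xu}. By \eqref{eq:sum} and the Cauchy-Schwarz inequality, it suffices to write each $u\in Z_J$ as
\begin{equation}\label{eq:dec}
u=\sum_jF_jy_j\qquad\text{with}\qquad\sum_j\|D_j^{-1/2}y_j\|_A^2\lesssim\|u\|_A^2 .
\end{equation}
Let $j_0$ be the smallest $j$ with $r_j\le1$, or $j_0=J$ if there is none. Let $Q:Z\to Z_c$ be full weighting of the stream function, and put $\bar u_j=Q^{J-j}u$.

\emph{Interior estimates.} In the energy-normalized free-slip bases, the coefficients of $Q$ have modulus at most $\varphi_\alpha$, because $\tau\le\sigma_\alpha$. Also $\sum_\alpha\varphi_\alpha=1$ and $1-\varphi\ge\sigma/2$. If $\bar u$ has coefficients $e_\theta$, Jensen's inequality therefore gives
\[
\|\bar u\|_{A^F}^2-\|Q\bar u\|_{A^F}^2\ge\tfrac12\sum_\theta\sigma e_\theta^2 .
\]
Since $\|A^F\bar u\|^2=\sum_\theta(r+4\sigma)e_\theta^2$ and $\sum_{j>j_0}r_j\le1$, telescoping yields
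\begin{equation}\label{eq:lp}
\|\bar u_{j_0}\|_{A^F}^2+\sum_{j>j_0}\|A^F\bar u_j\|^2\lesssim\|u\|_A^2 .
\end{equation}
In Euclidean-normalized bases, $PQ$ maps a low mode to its harmonics with coefficients $\pm\varphi_0\varphi_\alpha(\sigma_\alpha/\sigma_0)^{1/2}$. As in \eqref{eq:cons}, property \eqref{eq:null} gives
\begin{equation}\label{eq:NQ}
\|N(I-PQ)\bar u\|\lesssim\|A^F\bar u\|.
\end{equation}

\emph{Wall estimate.} Consider the bottom wall. Let $u_1(a,b)$ be the finest-grid tangential velocity in column $a$ and row $b\ge1$, and put $R=2^{J-j}$. A first-row value of $\bar u_j$ is $h_j^{-1}$ times a bilinear average of the fine stream function over heights below $2h_j$. The fine stream function is $h_J$ times a partial sum of $u_1(a,\cdot)$. By the Jensen and Cauchy-Schwarz inequalities, the sum of squares of the first row of $\bar u_j$ is at most $4R^{-2}\sum_a\sum_{b\le2R}u_1(a,b)^2$. The sum of these bounds over $j$ is $O(\sum_{a,b}b^{-2}u_1(a,b)^2)$. Hardy's inequality, applied at each wall, gives
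\begin{equation}\label{eq:hardy}
\sum_j\|W\bar u_j\|^2\lesssim\|u\|_A^2 .
\end{equation}

\emph{The decomposition.} Put $u_J=u$. For $j_0\le j<J$, obtain $u_j$ from $\bar u_j$ by setting the stream function to zero at the nodes next to the boundary. Then $Wu_j=0$ and $\|u_j-\bar u_j\|^2\le8\|W\bar u_j\|^2$. Define
\[
y_{j_0}=u_{j_0},\qquad y_j=u_j-S^\nu Pu_{j-1}\quad(j>j_0),
\]
and $y_j=0$ for $j<j_0$. Then $u=\sum_jF_jy_j$.

Either $j_0=0$, or $r_{j_0}>\frac14$ and $C\lesssim A$ on level $j_0$. In both cases $\|D_{j_0}^{-1/2}y_{j_0}\|_A\lesssim\|u_{j_0}\|_A\lesssim\|u\|_A$. For $j>j_0$, write
\[
y_j=(I-S^{\nu-1})u_j+S^{\nu-1}(u_j-SPu_{j-1}).
\]
The operator $S$ is a contraction in $\|\cdot\|_C$, and $(CSe,w)=(Ne,w)$ on $Z$. Hence
\begin{align*}
\|y_j\|_C&\le\nu\|Au_j\|_{C^{-1}}+\|N(u_j-Pu_{j-1})\|_{C^{-1}}\\
&\lesssim\|A^F\bar u_j\|+\|W\bar u_j\|+\|W\bar u_{j-1}\|.
\end{align*}
Here we used \eqref{eq:NQ}, $r_j\le1$, $\gamma_J=2$, and $Wu_j=0$ for $j<J$. Now \eqref{eq:D}, \eqref{eq:lp} and \eqref{eq:hardy} give \eqref{eq:dec}.
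\end{proof}

\section{Damped relaxation}\label{sec:damp}

We now show that the choice $\omega=1$ is essential in the three preceding theorems.

\begin{theorem}\label{thm:div}
Let level $j$ use the damping parameter $\omega(r_j)$, where $\omega:[0,\infty)\to(0,4/3)$ is continuous and $\omega(0)\ne1$. Fix $\epsilon$, $n_0$ and $\nu\ge1$. In each of \textup{(F)}, \textup{(N)} and \textup{(I)}, with exact Schur complement solves, there are $c>0$ and $q>1$ such that $\rho_J\ge cq^J$ for all large $J$. This applies to $\omega_{\rm opt}$, for which $\omega_{\rm opt}(0)=24/25$.
\end{theorem}
\begin{proof}
Constants may depend on $\omega$ and $\nu$. Fix a large level $i$, and let $v\in Z_i$ be the curl of the unit stream function at the central node. All terms of \eqref{eq:sum} are nonnegative, so $F_iD_iF_i^*\le(1+\rho_J)I$. By \eqref{eq:D},
\[
\|F_iv\|_A^2\le(1+\rho_J)\frac{9}{2\omega(r_i)}\|v\|_C^2 .
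\]
The norm $\|v\|_C$ does not depend on $J$. It suffices to show that $\|F_iv\|_A$ grows exponentially.

If $e\in Z$ is supported a few cells away from the walls, then $MAe$ is divergence free and vanishes next to the walls. Thus $Se=e-\omega MAe$, as on the infinite grid. Each application of $S$ or $P$ enlarges the support by a bounded number of cells, so $F_i$ enlarges it by $O(h_i)$. For large $i$ we may therefore compute $F_iv$ on the infinite grid.

All symbols are even, so we take frequencies in $[0,\pi]^2$. By Plancherel's theorem, $S^\nu P$ sends the energy at $\theta$ to the four frequencies with components $\theta_k/2$ or $\pi-\theta_k/2$. It multiplies that energy by the weight $w^2(1-\omega\lambda)^{2\nu}$, evaluated at the new frequency and level, with $w$ as in \eqref{eq:w}. Hence $\|F_iv\|_A^2$ is the integral of the positive energy density of $v$ against the sum, over all paths of $J-i$ steps, of the products of the weights.

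Call $(\theta,r)$ \emph{good} if $0<\theta_2\le\theta_1\le\theta_*$ and $r\le\theta_1^2$, where $\theta_*$ is small. A \emph{halving} is a step $(\theta,r)\to(\theta/2,r/4)$. From a good state it leads to a good state, with weight at least $1-O(\theta_1^2)$. If $\theta_*$ is small enough, any run of halvings from a good state has total weight at least $\frac12$.

An \emph{excursion} from a good state is a step to $(\pi-\theta_1/2,\theta_2/2)$ followed by $k$ halvings, where $k$ is fixed with $2^{-k}\pi\le\theta_*$. It ends in a good state. For its first step put $x=\sin^2(\theta_1/4)$. At the new frequency, $\varphi\ge x/2$, $\sigma\ge\frac12$, $\tau\le2x$ and $r\lesssim x$, so $w^2\gtrsim1$. Also $1-\omega\lambda$ tends to $1-\omega(0)\ne0$ as $\theta_*\to0$.

In the remaining steps the first frequency is at most $\pi/2$, while the second frequency and $r$ are small. For $r=y=0$ and $x\le\frac12$ we have $\lambda=1-(1-x)^2\le\frac34$. Since $\omega(0)<\frac43$ and $w^2\ge\varphi^2$, these weights are also bounded below. We can thus fix $\theta_*$ and $k$ so that every excursion has weight at least some $c_0>0$.

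Choose an integer $K\ge8/c_0$. From a good state there are $K$ distinct paths of $K+k$ steps that consist of one excursion and halvings. Each has weight at least $c_0/4$ and ends in a good state. The total weight therefore at least doubles every $K+k$ levels. Finally, take $i$ so large that $r_i<\theta_*^2$. The good frequencies on level $i$ then have positive measure.
\end{proof}

\begin{remark}
For $\omega_{\rm opt}$, each excursion carries a factor of about $25^{-2\nu}$. The growth proved here is therefore extremely slow, and it does not contradict the experiments of \cite{He} on grids up to $256\times256$. It does rule out any level-independent convergence bound for $\omega_{\rm opt}$. The argument fails at $\omega=4/3$, where relaxation removes the frequency $(\pi/2,0)$.
\end{remark}

\section{Inexact Schur complement solves}\label{sec:inexact}

Consider (F) with $\omega=\nu=1$. Write the first equation of \eqref{eq:schur} as $BMB^T\delta p=b$. Starting from $\delta p=0$, we apply the Jacobi-type steps
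\begin{equation}\label{eq:jac}
\delta p\leftarrow\delta p+\beta\,\frac{r+4}4\,(b-BMB^T\delta p).
\end{equation}
We use the weights $\beta=1$ and $\beta=-1$ once each, and the weights $\beta=\frac12$ and $\beta=-\frac12$ a further $k$ times each. The error symbol of this inner iteration is
\[
\eta=(1-t^2)(1-t^2/4)^k,\qquad t=(r+4)\sigma m .
\]
The weights are chosen so that $\eta=1+O(t^2)$ at $t=0$, and $\eta=0$ at $(\pi,0)$ and $(0,\pi)$.

\begin{theorem}\label{thm:loc}
There are absolute constants $k_0$ and $c$ such that, for $k\ge k_0$, the V$(1,1)$-cycle in \textup{(F)} with $\omega=1$ and inner iteration \eqref{eq:jac} satisfies
\[
\rho_J\le\tfrac13+ck^{-1/4}\qquad\text{for all }\epsilon,\ n_0\text{ and }J .
\]
The same bound holds for $\|\mathcal E_J\|$ in a norm equivalent to $(\|u\|_A^2+\|B^Tp\|_{A^{-1}}^2)^{1/2}$, with equivalence constants that depend only on $k$.
\end{theorem}

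For fixed $k$ and $n_0$, one cycle costs $O(n_J^2)$ operations.

\begin{proof}
Put $\ell=\sqrt k$ and $\zeta=\ell\sigma$. No implied constant below depends on $k$. The formula for $m$ gives $\frac23\sigma\le t\le2\sigma$ and $|1-t|\lesssim\delta$. It also gives $m\le\frac{1-\sigma/2}{r+2}+\frac{\sigma/2}{r+6}$, whence $t\le2\sigma-\sigma^2/2\le2$. Therefore
\begin{equation}\label{eq:eta}
|1-\eta|\lesssim\min\{\zeta^2,1\},\qquad|\eta|\lesssim\delta e^{-\zeta^2/9}.
\end{equation}

\emph{Step 1: coordinates.} For each pair of wave numbers, let $T$ and $U$ be the energy-normalized coefficients of the divergence-free and gradient parts of the velocity. Let $\Pi$ be the pressure coefficient, normalized in $\|B^T\cdot\|_{A^{-1}}$. Modes that do not exist when a wave number is zero are omitted. In these coordinates, $\mathcal K$ is the form $(T,U,\Pi)\mapsto(T,U+\Pi,U)$. By \eqref{eq:schur}, the relaxation error operator $\mathcal S$ is
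\begin{equation}\label{eq:Sinex}
T'=sT,\qquad U'=\eta(sU-\lambda\Pi),\qquad\Pi'=\eta\Pi+(1-\eta)\frac s\lambda U .
\end{equation}

Let $\mathcal P=\operatorname{diag}(P,P_p)$ and $\mathcal R=\mathcal K_c^{-1}\mathcal P^T\mathcal K$, and put $q=4+r/\sigma$. In orthonormal bases, $P_p$ has coefficients $\pm\sqrt{\varphi_\alpha}$, and we choose signs to make them positive. Since $BP=P_pB_c$ and $PZ_c\subset Z$, the blocks for harmonic $\alpha$ are
\[
\mathcal P_\alpha=\begin{pmatrix}w_\alpha&\chi_\alpha&0\\0&a_\alpha&0\\0&0&b_\alpha\end{pmatrix},\qquad
\mathcal R_\alpha=\begin{pmatrix}w_\alpha&0&0\\0&b_\alpha&0\\\chi_\alpha&a_\alpha-b_\alpha&a_\alpha\end{pmatrix},
\]
where $a_\alpha^2=\varphi_\alpha q_\alpha/q_c$ and $b_\alpha^2=\varphi_\alpha q_c/q_\alpha$. As $1\le q_c/q_\alpha\le\sigma_\alpha/\tau$, we have
\[
a_\alpha\le b_\alpha,\qquad a_0,b_0=1+O(\sigma_0),\qquad b_1,b_2\lesssim1,\qquad b_3\lesssim\sqrt{\sigma_0}.
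\]

We also need bounds on $\chi_\alpha$. Up to sign, $P$ multiplies the first velocity component by $(1-x_\alpha)\sqrt{1-y_\alpha}$, and the second by the symmetric expression. These factors are $1+O(\sigma_0)$ for $\alpha=0$, $O(\sigma_0^{1/2})$ for $\alpha=1,2$, and $O(\sigma_0^{3/2})$ for $\alpha=3$. Energy normalization costs at most a further factor $O(\sigma_0^{-1/2})$ for $\alpha\ne0$. The coarse and fine gradient directions $(\sqrt X,\sqrt Y)$ and $(\sqrt x,\sqrt y)$ differ by an angle $O(\sigma_0)$. Thus $\chi_0,\chi_3=O(\sigma_0)$ and $\chi_1,\chi_2=O(1)$. By \eqref{eq:null},
\begin{equation}\label{eq:chi}
|s_\alpha\chi_\alpha|\lesssim\sigma_0\qquad\text{for all }\alpha .
\end{equation}

\emph{Step 2: a weighted norm.} Put $\mu=\max\{1,\ell/q\}$ and $V=(\mu U+\Pi,\Pi)$. From now on we use the Euclidean norm of the coordinates $(T,V)$. Since $1\le\mu\le\ell$, it has the equivalence property stated in the theorem. A superscript $V$ denotes the $V$-to-$V$ block.

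We have $\lambda\le\sigma q/2$, so $\lambda(\mu-1)\le\zeta/2$. Also $(r+4\sigma)\mu\ge\zeta$, so \eqref{eq:null} gives $|s|/(\lambda\mu)\lesssim\delta/\zeta$. From \eqref{eq:eta} and \eqref{eq:Sinex},
\begin{equation}\label{eq:SV}
\|\mathcal S^V\|\lesssim\frac{\delta}{1+\zeta},\qquad\mathcal S^V=\operatorname{diag}(s,1)+O(\zeta).
\end{equation}
Because $1\le\mu_\alpha/\mu_c\le b_\alpha/a_\alpha$, the blocks $\mathcal P_\alpha^V$ and $\mathcal R^V_\alpha$ are $I+O(\sigma_0)$ for $\alpha=0$ and $O(b_\alpha)$ otherwise. Let $H_\alpha$ be either $(\mathcal S_\alpha^V\mathcal P_\alpha^V)^T$ or $\mathcal R_\alpha^V\mathcal S_\alpha^V$. Since $\zeta_\alpha\ge\ell/2$ for $\alpha\ne0$,
\begin{equation}\label{eq:H}
\|H_0\|\le1+O(\zeta_0),\qquad\|H_0\|\lesssim\frac1{1+\zeta_0},\qquad\|H_\alpha\|\lesssim\frac{\sqrt{\sigma_0}}\ell\quad(\alpha\ne0).
\end{equation}
In particular, $\|H_\alpha\|\lesssim1/(1+\zeta_0)$ for every $\alpha$.

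\emph{Step 3: the two-level defect.} Let $\mathcal E_j^0$ act on $T$ as $E_j$ from \eqref{eq:E}, and on $V$ as zero. Let $\mathcal J$ be the projection onto the $V$ coordinates. The triangular forms of $\mathcal P$ and $\mathcal R$ give
\begin{equation}\label{eq:defect}
\mathcal E_j-\mathcal E_j^0=\mathcal Y_j+\mathcal S\mathcal P(\mathcal E_{j-1}-\mathcal E^0_{j-1})\mathcal R\mathcal S,\qquad
\mathcal Y_j=\mathcal S(\mathcal J-\mathcal P\mathcal J\mathcal R)\mathcal S .
\end{equation}
Put $\vartheta=\min\{\zeta,1\}^{1/2}$, and let $\Lambda$ multiply $T$ by $\sqrt\sigma$ and $V$ by $\vartheta$. We claim that
\begin{equation}\label{eq:Y}
\|\Lambda^{-1}\mathcal Y_j\Lambda^{-1}\|\lesssim\ell^{-1/2}.
\end{equation}

Consider one group of harmonics. The $T$-to-$T$ block of $\mathcal Y_j$ vanishes. Indeed, $\mathcal J\mathcal R$ maps $T$ to a pure pressure, and a pressure interpolates to a pressure. By \eqref{eq:chi} and \eqref{eq:H}, the two mixed blocks are $O(\sigma_0/(1+\zeta_0))$. After scaling by $\Lambda^{-1}$ they are
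\[
O\Bigl(\frac{\sqrt{\sigma_0}}{\vartheta_0(1+\zeta_0)}\Bigr)=O(\ell^{-1/2}).
\]
In the $V$-to-$V$ block, the $(0,0)$ entry is $O(\sigma_0/(1+\zeta_0)^2)$, which becomes $O(\ell^{-1})$ after scaling. The other entries in row or column $0$ are $O(\sqrt{\sigma_0}/\ell)$, which becomes $O(\ell^{-1})$. The remaining entries are $O(\ell^{-2})$. So is $\mathcal Y_j$ on modes with $x=\frac12$ or $y=\frac12$, which have no coarse partner. This proves \eqref{eq:Y}.

\emph{Step 4: summation over the levels.} Let $e_{j-1}=\mathcal R\mathcal Se_j$ for all $j$, or $e_{j-1}=(\mathcal S\mathcal P)^Te_j$ for all $j$. We show that
\begin{equation}\label{eq:gram}
\sum_{j=1}^J\|\Lambda e_j\|^2\lesssim\|e_J\|^2 .
\end{equation}
In both cases the $T$ components evolve by $P^*S$. We have $1-s^2\ge\frac23\lambda\ge\sigma/3$, and Theorem \ref{thm:F} gives $I-E_J\le\frac43I$. Hence \eqref{eq:sum} bounds the $T$ part of \eqref{eq:gram}.

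For the $V$ components, \eqref{eq:chi} gives $V_c=\sum_\alpha(H_\alpha V_\alpha+O(\sigma_0)T_\alpha)$. Apply $|f+g|^2\le(1+\vartheta_0^2)|f|^2+(1+\vartheta_0^{-2})|g|^2$ with $f=H_0V_0$, and use $\sigma_0\le\vartheta_0^2$. By \eqref{eq:H}, there is an absolute constant $c_1$ such that
\[
|V_c|^2\le\min\Bigl\{1+c_1\zeta_0,\frac{c_1}{\zeta_0^2}\Bigr\}|V_0|^2+\frac{c_1}{\ell^2}\sum_{\alpha\ne0}|V_\alpha|^2+c_1\sum_\alpha\sigma_\alpha|T_\alpha|^2 .
\]
Let $\zeta_*=\sqrt{2c_1}$, and introduce the bounded nonincreasing weight
\[
\Omega(\zeta)=2\exp\bigl((c_1+1)\max\{2\zeta_*-\zeta,0\}\bigr).
\]
Note that $\zeta_c\ge2\zeta_0$. If $\zeta_0\le\zeta_*$, then
\[
\Omega(\zeta_c)(1+c_1\zeta_0)\le\Omega(\zeta_0)e^{-\zeta_0}\le\Omega(\zeta_0)-\vartheta_0^2 .
\]
If $\zeta_0>\zeta_*$, then $\Omega(\zeta_c)c_1\zeta_0^{-2}\le\Omega(\zeta_0)/2\le\Omega(\zeta_0)-\vartheta_0^2$. Choose $k_0\ge\max\{1,c_1\Omega(0)\}$. For $k\ge k_0$ we obtain
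\[
\Omega(\zeta_c)|V_c|^2+\sum_\alpha\vartheta_\alpha^2|V_\alpha|^2\le\sum_\alpha\Omega(\zeta_\alpha)|V_\alpha|^2+c_1\Omega(0)\sum_\alpha\sigma_\alpha|T_\alpha|^2 .
\]
For a mode without a coarse partner, the corresponding inequality is just $\vartheta^2\le\Omega$. Summing over modes and levels proves \eqref{eq:gram}.

Finally, expand \eqref{eq:defect}. For any $e_J$ and $e'_J$, with the two recursions of Step 4,
\[
((\mathcal E_J-\mathcal E_J^0)e_J,e_J')=\sum_{j=1}^J(\mathcal Y_je_j,e_j') .
\]
By \eqref{eq:Y} and \eqref{eq:gram}, $\|\mathcal E_J-\mathcal E_J^0\|\lesssim\ell^{-1/2}=k^{-1/4}$. Since $\|\mathcal E_J^0\|\le\frac13$ by Theorem \ref{thm:F}, the proof is complete.
\end{proof}

\section{Conclusions}\label{sec:con}

We have analyzed the V-cycle with Vanka-based Braess-Sarazin relaxation for the MAC discretization of the Stokes-Darcy Brinkman equations on a square. With exact Schur complement solves, $\omega=1$ is the only damping parameter in $(0,4/3)$ that gives convergence uniformly in the meshsize, the number of levels and the physical parameter. This holds for every $\nu\ge1$ with free-slip walls, and with no-slip walls when the wall term is inherited. It holds for sufficiently large $\nu$ when no-slip walls are rediscretized. The parameter that minimizes the smoothing factor does not give a uniformly convergent V-cycle. For free-slip walls, a fixed local inner iteration can replace the exact solve.

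Some questions remain. We have not proved that $\nu=1$ suffices in hierarchy (N), nor treated inexact solves with no-slip walls. The constants in Theorems \ref{thm:N}, \ref{thm:I} and \ref{thm:loc} have not been computed. Theorem \ref{thm:loc} does not cover the two or three Jacobi steps with weight $0.8$ used in \cite{He}, whose error symbol has neither of the two vanishing properties used in Section \ref{sec:inexact}.

\end{document}
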